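# OCMT with Any Number of Pseudo-Signals: A Sharp Eigenvalue Condition for Sub-Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one covariate at a time multiple testing (OCMT) procedure is known to select every signal and no noise variable when the number of pseudo-signals is a small power of the sample size $T$. We replace this restriction by a condition on the correlation matrix of the signals and pseudo-signals: its smallest eigenvalue is bounded away from zero and its largest is $o(\ln n)$, where $n$ is the number of covariates. The pseudo-signals may then far outnumber the observations. We assume a fixed number of signals, with bounded coefficients of a common order exceeding $\sqrt{\ln n/T}$, and sub-Gaussian martingale difference covariates subject to conditional second and fourth moment restrictions. The noise variables are independent of the other variables. The errors are exogenous, conditionally homoskedastic martingale differences with uniformly integrable squares. Any critical value exponents above one suffice. Neither $o(\ln n)$ nor the bound on the exponents can be relaxed in general. We also bound the model size, the number of stages and the estimation error, and show that a pruning step recovers the true model.

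## 1. Introduction

When a regression has more candidate covariates than observations, the model is usually chosen by penalisation or by a stepwise rule. Chudik, Kapetanios and Pesaran (2018, hereafter CKP) proposed a stepwise rule built on classical tests. Their OCMT procedure tests each candidate given those already selected, admits all the significant ones, and repeats. Since it admits covariates in batches and discards none, its theory must explain why the selected set does not grow out of control.

### 1.1 The variable selection problem

There are $T$ observations on a target $y_t$ and on $n$ covariates. Of these, $k$ are *signals*, which generate $y_t$. A further $k^*$ are *pseudo-signals*, which have zero coefficients but may be correlated with the signals and with each other. The rest are *noise variables*, independent of the first two groups. A model is *pseudo-true* if it contains every signal and no noise variable.

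Theorem 1 of CKP shows that OCMT selects such a model with probability approaching one. It requires $k^*=O(T^d)$ with $d<1/3$, polynomial growth of $n$ in $T$, and critical value exponents $\delta>1$ at the first stage and $\delta^*>2$ thereafter.

### 1.2 Earlier work

Later results also limit the pseudo-signals. Chudik, Pesaran and Sharifvaghefi (2024) allow $d<1/2$ for single-stage OCMT without hidden signals. Su, Yang, Zhang and Zhou (2023) impose a similar limit in additive models. Sharifvaghefi (2025) allows all covariates to share common factors, but filters these out and needs few pseudo-signals to remain. CKP themselves discuss net effects that are all nonzero but absolutely summable.

Other procedures admit a single covariate per stage. Kapetanios, Sarafidis and Ventouri (2026) obtain a pseudo-true model for fixed $k^*$, and exact recovery for growing $k^*$ when signals dominate their proxies. Ing and Lai (2011) and Kozbur (2020) analyse greedy rules under eigenvalue conditions. Kozbur's threshold for simple forward selection depends on the sparse eigenvalues of the design. These results do not cover admission in batches. Donoho, Tsaig, Drori and Starck (2012) study a batch rule for random designs with independent columns.

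### 1.3 This paper

Under the assumptions of Section 3.2, we prove that the unmodified OCMT procedure needs no bound on $k^*$.

- For signals of comparable size, it suffices that the signals and pseudo-signals have a correlation matrix with eigenvalues between a positive constant and $o(\ln n)$. Thus $k^*=n-k\gg T$ is allowed, as are hidden signals and net effects that are not summable.
- The condition $\delta^*>2$ becomes $\delta^*>1$, whatever the condition number within this range.
- For such signals, the conditions on dimension and strength become $\ln n=o(T\beta_{\min}^2)$. The errors need no exponential tails.
- The order $o(\ln n)$ and the exponent one are both sharp.

Some assumptions are stronger than those of CKP. The covariates are sub-Gaussian, have a time-invariant covariance matrix, and satisfy a fourth moment condition. We show that the probabilities tend to one but give no rates for them.

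## 2. Net Effect Coefficients

The data generating process is

$$
y_t=a+\sum_{i=1}^k\beta_ix_{it}+u_t,\qquad t=1,\dots,T. \tag{1}
$$

Throughout, $n,T\to\infty$, and the coefficients and distributions may depend on $T$. The covariates have mean zero and variance one, a normalisation that does not affect the $t$-ratios.

Put $K=\{1,\dots,k\}$ and $I=\{1,\dots,k+k^*\}$. Let $x_t=(x_{it})_{i\in I}$ and $\Sigma=E(x_tx_t')$, and let $X$ have rows $x_t'$. Extend $\beta$ by zeros to a vector in $\mathbb R^I$, and write $\beta_{\min}=\min_{i\in K}|\beta_i|$.

For $A\subseteq I$ and $v\in\mathbb R^I$, let $x_t'v^A$ be the residual from the population regression of $x_t'v$ on $(x_{it})_{i\in A}$. Let $\Sigma^A$ be the partial covariance matrix of $x_t$ given these covariates. Then

$$
\Sigma^Av=\Sigma v^A,\qquad \|v\|_A^2:=v'\Sigma^Av=\operatorname{Var}(x_t'v^A).
$$

Following CKP, the conditional *net effects* are the entries of $\theta(A)=\Sigma^A\beta$. They all vanish when $K\subseteq A$.

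Our bounds replace $k^*$ by the *effective number of net effects*,

$$
m=\max_{A\subseteq I}\ \sum_{l\in I}\min\left\{1,\frac{T\theta_l(A)^2}{\ln n}\right\}. \tag{2}
$$

This never exceeds $k+k^*$ and can be far smaller.

## 3. The OCMT Approach

### 3.1 The stages

Let $\tau$ be the vector of $T$ ones. Let $P_A$ project on $\tau$ and the covariates in $A$, and let $M_A=I_T-P_A$. For $l\notin A$, the sample partial correlation and the $t$-ratio used by CKP are

$$
r_l(A)=\frac{x_l'M_Ay}{\|M_Ax_l\|\,\|M_Ay\|},\qquad
t_l(A)=\frac{\sqrt T\,r_l(A)}{\sqrt{1-r_l(A)^2}},
$$

where $x_l$ is the vector of observations on covariate $l$. For fixed $0<p<1$, put

$$
c_p(n,\delta)=\Phi^{-1}\left(1-\frac{p}{2n^\delta}\right).
$$

Start from $\hat S_0=\emptyset$. Stage $j$ forms $\hat S_j$ by adding every $l$ for which $|t_l(\hat S_{j-1})|$ exceeds the critical value. This is $c_p(n,\delta)$ for $j=1$ and $c_p(n,\delta^*)$ for $j>1$. The procedure stops when a stage admits nothing. It fails if a required $t$-ratio is undefined.

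Write $\hat S$ for the final set and $\hat P$ for the number of stages that admit a covariate. Let $\tilde\beta$ be the least squares estimator on $\hat S$, extended by zeros, and $F_{\tilde u}$ its mean squared residual. Let $\hat N_0$ count the covariates admitted at a stage where their conditional net effect is zero. Finally, $\mathcal A_0$ is the event that the procedure does not fail and $K\subseteq\hat S\subseteq I$.

### 3.2 Assumptions

The positive constants $\phi$, $\sigma^2$ and $C_0$ are fixed.

**Assumption 1.** $\lambda_{\min}(\Sigma)\ge\phi$. There is a nonrandom set $I_0\subseteq I$, possibly empty, such that the submatrix of $\Sigma$ indexed by $I\setminus I_0$ has eigenvalues at most $\Lambda$, where $1\le\Lambda=o(\ln n)$.

**Assumption 2.** The errors are independent of the covariates. Given its own past, $u_t$ has mean zero and variance $\sigma^2$. The $u_t^2$ are uniformly integrable over $t$ and $T$.

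**Assumption 3.** Let $\zeta_t=\Sigma^{-1/2}x_t$, and let $E_{t-1}$ denote expectation given its past. For every unit vector $g$,

$$
E_{t-1}\zeta_t=0,\qquad E_{t-1}(g'\zeta_t)^2=1,\qquad E_{t-1}\exp\{(g'\zeta_t)^2/C_0^2\}\le2 .
$$

Each noise variable satisfies the scalar version of these conditions given its own past. The noise variables are jointly independent of $(X,u)$.

**Assumption 4.** For every unit vector $h$ there is a nonrandom positive semidefinite matrix $\Psi(h)$, with trace at most $C_0$, such that for all $t$ and all unit vectors $g$,

$$
E_{t-1}\left[(g'\zeta_t)^2(h'\zeta_t)^2\right]\le1+g'\Psi(h)g .
$$

**Assumption 5.** The number $k\ge1$ is fixed, $0<|\beta_i|\le C_0$ for $i\in K$, and

$$
m+(1+|I_0|)\ln n=o(T\beta_{\min}^2).
$$

### 3.3 Discussion of the assumptions

As in CKP, the dependence among the noise variables is unrestricted.

The set $I_0$ accommodates a limited number of strongly correlated covariates. Taking $I_0=I$ removes the upper eigenvalue bound. This choice covers the values of $n$ and $k^*$ allowed by CKP whenever $\beta_{\min}$ is at least of order $T^{-1/3}$.

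Assumption 4 holds for serially independent Gaussian covariates, with $\Psi(h)=2hh'$. More generally, suppose $\zeta_t=O\xi_t$, where $O$ has orthonormal rows and the entries $\xi_{it}$ are independent, standardised and uniformly sub-Gaussian. Then one may take

$$
\Psi(h)=2hh'+C\,O\operatorname{diag}\{(O'h)_i^2\}O',
$$

where $C$ bounds the fourth moments.

The restriction on $m$ is automatic for signals of comparable size, by part (b) of the following result.

**Proposition 1.** *Let Assumption 1 hold.*

*(a) If $K\not\subseteq A$, then $|\theta_i(A)|\ge\phi\beta_{\min}$ for some $i\in K\setminus A$.*

*(b) $m\le|I_0|+\Lambda T\beta'\Sigma\beta/\ln n$.*

*Proof.* The vectors $v^A$ and $v$ agree outside $A$. Also, a combination of the covariates in $I\setminus I_0$ with a unit coefficient vector has covariance at most $\sqrt\Lambda\|v\|_A$ with $x_t'v^A$. Hence

$$
\|v\|_A^2\ge\phi\sum_{l\notin A}v_l^2,\qquad
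\sum_{l\notin I_0}(\Sigma^Av)_l^2\le\Lambda\|v\|_A^2. \tag{3}
$$

The first inequality gives $\sum_{i\in K\setminus A}\beta_i\theta_i(A)\ge\phi\beta_{\min}\sum_{i\in K\setminus A}|\beta_i|$, which proves (a). The second, with $\|\beta\|_A^2\le\beta'\Sigma\beta$, proves (b). ∎

**Example.** Designs II(b) and IV(b) of CKP have Gaussian covariates, fixed coefficients and $\Sigma_{il}=2^{-|i-l|}$. Here $k^*=n-k$, so their Theorem 1 does not apply. The eigenvalues lie in $[1/3,3]$.

Given $A$, let $j$ be its smallest element above $k$. By the Markov property, $x_t'\beta^A=f_t-\gamma x_{jt}$, where $f_t$ is a combination of the signals with bounded coefficients. Orthogonality to $x_{jt}$ gives $\gamma=O(2^{-j})$. If there is no such element, take $j=\infty$ and $\gamma=0$. It follows that $\theta_l(A)=O(2^{-l})$ for $k<l<j$ and $\theta_l(A)=0$ for $l\ge j$. Thus $m=O(\ln T)$, and our assumptions hold whenever $\ln n=o(T)$.

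### 3.4 Selection of the pseudo-true model

**Theorem 1.** *Consider (1) under Assumptions 1–5, with fixed exponents satisfying $\delta_0:=\min(\delta,\delta^*)>1$. Let $\mu=\mu_T$ be any sequence such that*

$$
\mu\ge m+|I_0|\ln n,\qquad \mu\to\infty,\qquad \mu=o(T\beta_{\min}^2).
$$

*There is a constant $C$ such that the following hold with probability approaching one.*

*(a) (Pseudo-true model.) The event $\mathcal A_0$ occurs, and all signals are selected within $k$ stages.*

*(b) (Model size.) $|\hat S|\le C\mu$.*

*(c) (Stages and false rejections.)*

$$
\hat P\le k+\frac{C\mu}{\ln n},\qquad \hat N_0\le\frac{C\Lambda\mu}{\ln n}.
$$

*If $\mu=o(\ln n)$, then $\hat P\le k$ and $\hat N_0=0$.*

*(d) (Coefficient and residual norms.)*

$$
\|\tilde\beta-\beta\|^2\le\frac{C\mu}{T},\qquad \left|F_{\tilde u}-\frac{u'u}{T}\right|\le\frac{C\mu}{T}.
$$

So the true positive rate is one and the false positive rate is at most $C\mu/(n-k)$. The corresponding term in CKP is $k^*/(n-k)$. In the Example, OCMT selects $O(\ln T)$ covariates and $\|\tilde\beta-\beta\|^2=O_p(\ln T/T)$.

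**Corollary 1.** *Let Assumptions 1–4 hold with $I_0=\emptyset$, and let $\delta,\delta^*>1$. Suppose that $k$ is fixed, the $|\beta_i|$ are bounded and $O(\beta_{\min})$, and $\ln n=o(T\beta_{\min}^2)$. Then, for any $0\le k^*\le n-k$,*

$$
\Pr(\mathcal A_0)\to1,\qquad |\hat S|=o_p(T),\qquad \|\tilde\beta-\beta\|=o_p(\beta_{\min}),\qquad F_{\tilde u}\to_p\sigma^2 .
$$

*Proof.* Proposition 1(b) gives $m=o(T\beta_{\min}^2)$. Apply Theorem 1 with $\mu=m+\ln n$, and use $u'u/T\to_p\sigma^2$ from Appendix A.1. ∎

### 3.5 Selection of the true model

Theorem 1(d) allows the selected pseudo-signals to be removed with no further tuning parameter. Rank the members of $\hat S$ by decreasing $|\tilde\beta_i|\,\|M_\emptyset x_i\|$, and let $B_j$ contain the first $j$ of them. Put $\hat S^\circ=B_j$ for the smallest $j\ge0$ such that

$$
|t_l(B_j)|\le c_p(n,\delta^*)\quad\text{for all }l\in\hat S\setminus B_j .
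$$

Screening, ranking and then choosing among nested models is a known device; see Pokarowski and Mielniczuk (2015).

**Theorem 2.** *Under the conditions of Theorem 1, $\Pr(\hat S^\circ=K)\to1$.*

## 4. Main Intuition behind the Theoretical Results

This section is an informal guide to the proofs in the Appendix.

The conditioning sets depend on the data, so the tests must be controlled over all sets that OCMT might visit. Listing a set of size $m$ costs about $m\ln n$ in a union bound, and this may exceed $T$. We show that the sets actually visited can be described at total cost $O(\mu)$.

Covariates with appreciable net effects lie in a known set of size $O(m)$, so each costs one bit. The other admissions are explained by a short list of covariates, found by matching pursuit (Mallat and Zhang, 1993) with a fixed step size. The list determines a small set containing all those admissions. This use of a short list to determine a containing set follows the idea of Kleitman and Winston (1982).

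Each list entry costs about $\ln n$, but contributes almost $\delta_0\ln n$ to the exponent of a tail probability. This is why $\delta_0>1$ suffices. Choosing among the members of the containing set has relative cost $O(\Lambda/\ln n)$, which is why $\Lambda=o(\ln n)$ suffices. To handle an unbounded number of stages, we add the costs along the whole path, using a weighted union bound in the manner of Barron and Cover (1991).

## 5. Three Designs That Limit Further Improvement

**Theorem 3.**

*(a) (The eigenvalue condition.) Fix $\delta>0$, and let $n>T$ and $\ln n=o(T)$. There is a Gaussian design satisfying Assumptions 2–4, with $k=1$, $\beta_1=1$, $\lambda_{\min}(\Sigma)\ge1/2$ and $\lambda_{\max}(\Sigma)=O(\ln n)$, for which $\Pr(|\hat S_1|>T)\to1$.*

*(b) (The exponents.) Let $\delta,\delta^*>0$. Suppose there are at least $n/2$ noise variables, whose observations are independent standard normal and independent of $(X,u)$. Then $\Pr(\mathcal A_0)\le\exp(-pn^{1-\delta_0}/2)$.*

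*(c) (False rejections.) For any $\delta,\delta^*>1$ there is a Gaussian design satisfying the conditions of Theorem 1, with $k=1$, $I_0=\emptyset$, $\Lambda=O(1)$ and $\mu/\ln n\to\infty$, for which $\hat P>k$ and $\hat N_0\ge\mu/(C\ln n)$ with probability approaching one.*

Thus Corollary 1 is false with $O(\ln n)$ in place of $o(\ln n)$, and false if either exponent is at most one. Part (c) shows that the bound on $\hat N_0$ has the right order when $\Lambda$ is bounded. The covariates wrongly admitted in that design are independent of the signal but correlated with pseudo-signals. Independence from the signals alone therefore does not keep a covariate out.

## 6. Conclusion

For a fixed number of comparable, detectable signals and sub-Gaussian covariates satisfying our assumptions, an eigenvalue bound of order $o(\ln n)$ can replace any bound on the number of pseudo-signals. One critical value, with any exponent above one, serves at every stage. Whether this remains true for serially correlated or heavier-tailed covariates is not settled here.

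## Appendix: Background Lemmas and Proofs

### A.1 Conventions

We work under the conditions of Theorem 1 and take $T$ large. The constant $C$ may change between occurrences. All $o(1)$ terms are nonrandom and uniform over the sets, vectors and levels $z$ considered.

Fix $\varepsilon>0$ with $(1+6\varepsilon)^2<\delta_0$, and put

$$
L=\ln n,\qquad \alpha=(1+3\varepsilon)\sqrt{2L},\qquad b=\varepsilon\sqrt{2L},\qquad \rho=\frac{\Lambda}{\phi b^2},
$$

$$
\nu=\sqrt{T(\mu+L)},\qquad R=(T/\nu)^{1/20}.
$$

Then $\rho\to0$, $\mu+L=o(\nu)$, $\nu=o(T)$, $R\to\infty$ and $R\le T^{1/40}$.

The test $|t_l|>c$ is the same as $\sqrt T|r_l|>\bar c$, where $\bar c=c/\sqrt{1+c^2/T}$. Since $c_p(n,\delta)^2=(2\delta+o(1))L$, both critical values satisfy

$$
(1+6\varepsilon)\sqrt{2L}\le\bar c=O(\sqrt L). \tag{A.1}
$$

For $A\subseteq I$ and $l\in I\setminus A$, define

$$
e^A=X\beta^A+u,\qquad \sigma_A^2=\sigma^2+\|\beta\|_A^2,\qquad d_l(A)=(\Sigma^A_{ll})^{1/2}.
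$$

Then $M_Ay=M_Ae^A$, $\sigma\le\sigma_A\le C$ and $\sqrt\phi\le d_l(A)\le1$.

Let $u_t^{(1)}$ be $u_t1\{|u_t|\le R\}$ minus its mean given past errors, and let $u_t^{(2)}=u_t-u_t^{(1)}$. Both are martingale differences. The first is bounded by $2R$ and has conditional variance at most $\sigma^2$.

With $\chi=\sup_tE[u_t^21\{|u_t|>R\}]\to0$, we have

$$
E\|u^{(2)}\|^2=E(\tau'u^{(2)})^2\le T\chi,\qquad E|u'u/T-\sigma^2|\le R^2/\sqrt T+2\chi,\qquad E(\tau'u)^2=T\sigma^2 .
$$

By Markov's inequality there is a sequence $\eta\to0$ for which the event

$$
\mathcal E=\left\{|u'u/T-\sigma^2|\le\eta,\quad \|u^{(2)}\|^2+(\tau'u^{(2)})^2\le\eta T,\quad (\tau'u)^2\le\mu T\right\}
$$

has probability tending to one. A statement holds *at level $z$* if the probability that $\mathcal E$ occurs and the statement fails is at most $Ce^{-z}$.

### A.2 Lemmas

**Lemma 1.** *Let $\xi=(\xi_1,\dots,\xi_T)'$ be a martingale difference sequence.*

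*(i) If $E[\exp(\xi_t^2/\kappa^2)\mid\text{past}]\le2$ and $h$ is nonrandom, then $\Pr(|h'\xi|>C\kappa\|h\|\sqrt z)\le2e^{-z}$.*

*(ii) Suppose $E[\exp(|\xi_t|/\kappa)\mid\text{past}]\le2$, and the conditional variances have nonrandom bounds with sum at most $Ts^2$. For $z\le Ts^2/(8\kappa^2)$,*

$$
\Pr\left(T^{-1/2}\sum_t\xi_t>s\sqrt{2z}+\frac{8\kappa^3z}{s^2\sqrt T}\right)\le e^{-z}.
$$

*If $s\ge1/C$, $\kappa\le CR^3$ and $z\le C\nu$, this threshold is $(1+o(1))s\sqrt{2z}$.*

*Proof.* In (i), the conditional moment generating function is at most $\exp(C\lambda^2\kappa^2)$ (Vershynin, 2018, Proposition 2.5.2). Iterate and apply Markov's inequality.

In (ii), the $j$th conditional absolute moment is at most $2\,j!\,\kappa^j$. Hence, for $0<\lambda\kappa\le1/2$,

$$
E\exp\Big(\lambda\sum_t\xi_t\Big)\le\exp\left(T\lambda^2s^2/2+4T\lambda^3\kappa^3\right).
$$

Take $\lambda=\sqrt{2z/(Ts^2)}$. The last claim follows from $R^9\sqrt{\nu/T}=1/R$. ∎

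For $B\subseteq I$, put $Q=(\tau,X_B\Sigma_{BB}^{-1/2})$, and let $Q_J$ consist of the rows with dates in $J$. Call $B$ *$z$-regular* if, in operator norm,

$$
\begin{gathered}
\|Q'Q/T-I_{|B|+1}\|\le C\sqrt{z/T},\\
\|Q'u\|^2\le CT(z+\mu),\qquad \|Q'u^{(2)}\|^2\le C\eta Tz,\\
\|Q_J\|^2\le CT/R^3\quad\text{whenever }|J|\le T/R^4 .
\end{gathered}\tag{A.2}
$$

Call it *regular* if it is $z$-regular for some $z\le2\nu$.

**Lemma 2.** *If $B$ is nonrandom and $\max(1,|B|)\le z\le2\nu$, then $B$ is $z$-regular at level $z$.*

*Proof.* A unit combination of the stochastic columns of $Q$ has entries $g'\zeta_t$ with $\|g\|=1$. Up to constant factors, each norm may be computed on a $1/4$-net of these combinations with at most $9^{|B|}$ elements.

For the first line of (A.2), apply Lemma 1 to $g'\zeta_t$ and $(g'\zeta_t)^2-1$, with $z+|B|\ln9$ in place of $z$. For the second, condition on $u$ and use Lemma 1(i) with weights $u$ and $u^{(2)}$. The event $\mathcal E$ controls the column $\tau$.

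For the third, Assumption 3 gives, for fixed $J$ and $g$,

$$
\Pr\Big(\sum_{t\in J}(g'\zeta_t)^2>C_0^2(|J|+z')\Big)\le e^{-z'}.
$$

It suffices to consider $|J|=j:=\lfloor T/R^4\rfloor$. Take $z'=z+|B|\ln9+j\ln(eT/j)=O(T/R^3)$, and sum over $J$ and the net. The column $\tau$ contributes only $j$. ∎

**Lemma 3.** *Suppose $\mathcal E$ occurs and $B$ is $z$-regular, with $z\le2\nu$. For all $A$ with $A\cup K\subseteq B$ and all $v$ supported on $B$,*

$$
\|P_AXv^A\|^2\le Cz\|v\|_A^2,\qquad \|M_AXv\|^2=(1+o(1))T\|v\|_A^2,\qquad \|P_Ae^A\|^2\le C(z+\mu).
$$

*Both $\|e^A\|^2$ and $\|M_Ay\|^2$ equal $(1+o(1))T\sigma_A^2$.*

*Proof.* Write $Xv^A=Qg$, where $\|g\|=\|v\|_A$. By population orthogonality, each vector in the range of $P_A$ is $Qh$ for some $h$ with $h'g=0$. By (A.2),

$$
|h'Q'Qg|\le C\sqrt{Tz}\,\|h\|\|g\|,\qquad \|Qh\|^2\ge T\|h\|^2/2 .
$$

This proves the first bound. The second follows from $M_AXv=M_AXv^A$.

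The third follows from the first, with $v=\beta$, and from $\|P_Au\|^2\le2\|Q'u\|^2/T$. Finally, $|u'X\beta^A|\le C\|Q'u\|=o(T)$, which gives the last two claims. ∎

Define the centred score

$$
Z(A)=T^{-1/2}\sum_t\left(\zeta_te_t^A-\Sigma^{1/2}\beta^A\right).
$$

**Lemma 4.** *Let $1\le z\le2\nu$.*

*(i) Let $B$ be nonrandom with $|B|\le z$. Let $H$ be a function of $X$ with values in the column space of $(\tau,X_B)$. At level $z$,*

$$
H'u\le(1+o(1))\,\sigma\|H\|\sqrt{2z}.
$$

*(ii) Let $A$ and $g$ be nonrandom, with $\|g\|\le1$. Suppose $E_{t-1}[(g'\zeta_t)^2(x_t'\beta^A)^2]\le s\|\beta\|_A^2$ for a constant $s\ge1$. At level $z$,*

$$
g'Z(A)\le(1+o(1))\,\sigma_A\sqrt{2sz}.
$$

*Proof.* (i) Normalise $\|H\|=1$, and let $J=\{t:|H_t|>R^2/\sqrt T\}$. Then $|J|\le T/R^4$. When $B$ is $z$-regular, $H=Qg$ with $\|g\|^2\le2/T$, so

$$
|H'u^{(2)}|\le C\sqrt{\eta z},\qquad \|H_J\|\le CR^{-3/2}.
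$$

Conditionally on $X$, both $H$ and $J$ are fixed. Lemma 1(i) bounds $\sum_{t\in J}H_tu_t^{(1)}$ by $CR\|H_J\|\sqrt z$, which is $o(\sqrt z)$.

For $t\notin J$, the variables $\sqrt TH_tu_t^{(1)}$ are bounded by $2R^3$ and have conditional variances at most $TH_t^2\sigma^2$. Lemma 1(ii) with $s=\sigma$ bounds their contribution. Combine these bounds with Lemma 2.

(ii) Conditioning on $u$, Lemma 1(i) shows that $u^{(2)}$ contributes at most $C\sqrt{\eta z}$ at level $z$. The remaining summands are

$$
(g'\zeta_t)(x_t'\beta^A+u_t^{(1)})-g'\Sigma^{1/2}\beta^A .
$$

They are martingale differences given the joint past of $x_t$ and $u_t$. By independence of the two processes, the cross term in the conditional variance vanishes. That variance is therefore at most $s\|\beta\|_A^2+\sigma^2\le s\sigma_A^2$. Apply Lemma 1(ii) with $\kappa=CR$. ∎

A *word* for $A$ is a sequence $\omega=((s_1,l_1),\dots,(s_q,l_q))$ of signs $s_i=\pm1$ and indices $l_i\in I\setminus A$. Repetitions and $q=0$ are allowed. There are at most $(2n)^q$ words of length $q$. With $\iota_l$ the $l$th coordinate vector, the *vector* of the word and its *candidate set* are

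$$
v=\alpha\sum_{i=1}^q\frac{s_i\iota_{l_i}}{d_{l_i}(A)},\qquad
\mathcal C(A,v)=\{l\in I\setminus(A\cup I_0):|(\Sigma^Av)_l|>b\,d_l(A)\}.
$$

Neither depends on the data. By (3),

$$
|\mathcal C(A,v)|\le\rho\|v\|_A^2. \tag{A.3}
$$

**Lemma 5 (pursuit).** *Let $W\in\mathbb R^I$ and $D\subseteq I\setminus(A\cup I_0)$ satisfy $|W_l|>(\alpha+b)d_l(A)$ for all $l\in D$. Start with the empty word. While some $l\in D$ satisfies*

$$
|W_l-(\Sigma^Av)_l|\ge\alpha d_l(A),
$$

*append the smallest such $l$, with the sign of $W_l-(\Sigma^Av)_l$. Each step changes $\|v\|_A$ by at most $\alpha$, and after $q$ steps*

$$
\alpha^2q+\|v\|_A^2\le2v'W. \tag{A.4}
$$

*When the pursuit stops, $D\subseteq\mathcal C(A,v)$.*

*Proof.* Each increment has norm $\alpha$. It raises $2v'W-\|v\|_A^2$ by

$$
2\alpha|W_l-(\Sigma^Av)_l|/d_l(A)-\alpha^2\ge\alpha^2 .
$$

On stopping, $|(\Sigma^Av)_l|>|W_l|-\alpha d_l(A)>b\,d_l(A)$ for every $l\in D$. ∎

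### A.3 Proof of Theorem 1

The *restricted run* is OCMT applied to the covariates in $I$ alone, with unchanged critical values. Steps 1–3 analyse this run. Step 4 shows that the full run coincides with it.

Put

$$
W(A)=\frac{T^{-1/2}X'M_Ay-\sqrt T\,\theta(A)}{\sigma_A},\qquad
\mathcal C_0(A)=\{l\in I:\sqrt T|\theta_l(A)|>b\sigma\sqrt\phi\}.
$$

By (2), $|\mathcal C_0(A)|\le Cm$.

Suppose $\mathcal E$ occurs and $A\cup K\cup\{l\}$ lies in a regular set. By Lemma 3, $t_l(A)$ is well defined. If $l$ is admitted given $A$, then (A.1) and Lemma 3 give $T^{-1/2}|x_l'M_Ay|>(\alpha+2b)\sigma_Ad_l(A)$. Consequently

$$
l\text{ is admitted and }l\notin\mathcal C_0(A)\quad\Longrightarrow\quad|W_l(A)|>(\alpha+b)d_l(A). \tag{A.5}
$$

**Step 1: the stages until all signals are selected.**

We construct nonrandom families $\mathcal F_0\subseteq\dots\subseteq\mathcal F_k$ of subsets of $I$, and constants $\gamma_j$, such that

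$$
\ln|\mathcal F_j|\le\gamma_j\mu,\qquad |A|\le\gamma_j\mu\quad\text{for }A\in\mathcal F_j .
$$

Let $\mathcal F_0$ consist of all subsets of $K$, with $\gamma_0=1$. Given $\mathcal F_j$, put $z_q=q\ln(4n)+(\gamma_j+1)\mu$.

*Claim.* At level $\mu$, the following hold simultaneously for all $A\in\mathcal F_j$ and all words for $A$ with $qL\le\nu$. The union of $A$, $K$ and the indices of the word is $z_q$-regular, and

$$
v'W(A)\le\|v\|_AY_q,\qquad Y_q:=(1+2\varepsilon)\sqrt{2qL}+C\sqrt\mu . \tag{A.6}
$$

To prove this, note that $z_q\le2\nu$, that the union has at most $z_q$ elements, and that

$$
|\mathcal F_j|\sum_{q\ge0}(2n)^qe^{-z_q}\le2e^{-\mu}.
$$

We may therefore apply Lemmas 2 and 4 at level $z_q$ to all these pairs at once. This gives regularity.

For $v\ne0$, set $g=\Sigma^{1/2}v^A/\|v\|_A$. Then

$$
\sigma_Av'W(A)=\|v\|_A\,g'Z(A)-T^{-1/2}(Xv^A)'P_Ae^A .
$$

By Lemma 3, the last term is at most $C\|v\|_Az_q/\sqrt T=o(\sqrt{z_q})\|v\|_A$ in absolute value.

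Let $\Pi$ project on the eigenvectors of $\Psi(\Sigma^{1/2}\beta^A/\|\beta\|_A)$ with eigenvalues above $\varepsilon$. Take $\Pi=0$ if $\|\beta\|_A=0$. This projection depends only on $A$ and has rank at most $C_0/\varepsilon$.

Apply Lemma 4(ii), with $s=1+C_0$ and $z=z_0$, to an orthonormal basis of its range and to the negatives of these vectors. This gives $\|\Pi Z(A)\|\le C\sqrt\mu$. Apply it also to $g-\Pi g$, with $s=1+\varepsilon$ and $z=z_q$. Together these bounds give

$$
v'W(A)\le\|v\|_A\{(1+\varepsilon)\sqrt{2z_q}+C\sqrt\mu\}.
$$

This implies (A.6) and proves the claim.

Work on the event of the claim, and let $D$ be the set admitted given $A\in\mathcal F_j$. Words of length one provide the regularity needed for (A.5). So Lemma 5 applies to $D\setminus(\mathcal C_0(A)\cup I_0)$, with $W=W(A)$.

As long as $qL\le\nu$, (A.4) and (A.6) imply $\alpha\sqrt q\le Y_q$ and $\|v\|_A\le2Y_q$. The first inequality says that $\varepsilon\sqrt{2qL}\le C\sqrt\mu$. Hence

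$$
qL+\|v\|_A^2\le C\mu. \tag{A.7}
$$

Since $\mu+L=o(\nu)$, the pursuit cannot reach $q=\lfloor\nu/L\rfloor$. It stops with a word satisfying (A.7), and

$$
D\subseteq I_0\cup\mathcal C_0(A)\cup\mathcal C(A,v). \tag{A.8}
$$

Define $\mathcal F_{j+1}$ to consist of all sets $A\cup D$, with $A\in\mathcal F_j$, for which (A.8) holds for some word satisfying (A.7). This family is nonrandom. For each $A$ there are at most $e^{C\mu}$ such words, and the right side of (A.8) has at most $C\mu$ elements. So a suitable $\gamma_{j+1}$ exists. From now on, suppose that $\mathcal E$ occurs and that the claim holds for $j=0,\dots,k$.

Words of length one in (A.6) give $|W_l(A)|\le C\sqrt{L+\mu}$ for all $A\in\mathcal F_k$ and $l\in I\setminus A$. If $K\not\subseteq A$, Proposition 1(a) then provides a signal $i\notin A$ with

$$
\sqrt T|r_i(A)|\ge C^{-1}\sqrt T\beta_{\min}-C\sqrt{L+\mu}. \tag{A.9}
$$

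This exceeds both thresholds in (A.1). Thus each stage admits a new signal until none remains. Within $k$ stages, the run reaches a member of $\mathcal F_k$ containing $K$.

**Step 2: the remaining stages.**

Their number is not bounded in advance, so we treat them together. A *record* is a sequence

$$
\pi=(A_0;\ \omega_1,D_1;\ \dots;\ \omega_j,D_j;\ \omega_{j+1}),\qquad j\ge0,
$$

with the following properties.

- $K\subseteq A_0\in\mathcal F_k$, and $A_i=A_{i-1}\cup D_i$.
- Each $\omega_i$ is a word for $A_{i-1}$, with vector $v_i$.
- For $i\le j$, the set $D_i$ is a nonempty subset of $(I_0\setminus A_{i-1})\cup\mathcal C(A_{i-1},v_i)$ and contains the indices of $\omega_i$.

The collection of records is nonrandom. Let $q$ be the total length of the words of $\pi$, and put

$$
V=\sum_{i=1}^{j+1}\|v_i\|_{A_{i-1}}^2,\qquad z(\pi)=(q+|I_0|)\ln(8n)+\rho V+(\gamma_k+1)\mu .
$$

We first show that

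$$
\sum_\pi e^{-z(\pi)}\le3e^{-\mu}. \tag{A.10}
$$

Give a pair $(\omega_i,D_i)$ the weight $(8n)^{-q_i-h_i}\exp(-\rho\|v_i\|_{A_{i-1}}^2)$, where $q_i$ is the word length and $h_i=|D_i\cap I_0|$. An empty word has an empty candidate set, so $q_i+h_i\ge1$. By (A.3), the exponential factor offsets the number of choices of $D_i\setminus I_0$. Given the preceding part of the record, the weights therefore sum to at most

$$
\sum_{q_i+h_i\ge1}4^{-q_i}8^{-h_i}=\frac{11}{21}.
$$

The last word contributes a factor of at most $4/3$. Now (A.10) follows from $\sum_ih_i\le|I_0|$, from $|\mathcal F_k|\le e^{\gamma_k\mu}$ and from $\frac43\sum_{j\ge0}(11/21)^j<3$.

Call a record *short* if $qL+V\le\nu$. Then $z(\pi)\le2\nu$. Let $B(\pi)$ be the union of $A_j$ and the indices of $\omega_{j+1}$. Its size is at most $\gamma_k\mu+|I_0|+\rho V+q\le z(\pi)$. Define

$$
H(\pi)=T^{-1/2}\sum_{i=1}^{j+1}M_{A_{i-1}}Xv_i .
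$$

This is a function of $X$ in the column space of $(\tau,X_{B(\pi)})$. By (A.10), at level $\mu$ the conclusions of Lemmas 2 and 4(i) hold for all short records at once, with $z=z(\pi)$. Work on this event.

For $i\le j$, the $i$th term of $H(\pi)$ lies in the range of $P_{A_i}$, and all later terms are orthogonal to that range. Lemma 3 therefore gives $\|H(\pi)\|^2=(1+o(1))V$. Since $K\subseteq A_0$,

$$
\sum_iv_i'W(A_{i-1})=\frac{H(\pi)'u}{\sigma}\le(1+o(1))\sqrt{2Vz(\pi)}\le\sqrt V\,Y_q+2\sqrt\rho\,V,
$$

after enlarging the constant in $Y_q$.

Suppose that every word of a short record satisfies (A.4) with $W=W(A_{i-1})$. Summing these inequalities gives

$$
\alpha^2q+(1-4\sqrt\rho)V\le2\sqrt V\,Y_q .
$$

Hence $\alpha^2q\le Y_q^2/(1-4\sqrt\rho)$ and $\sqrt V\le2Y_q/(1-4\sqrt\rho)$. As $\rho\to0$, there is a constant $C_*$ such that

$$
qL+V\le C_*\mu. \tag{A.11}
$$

We now build a record along the restricted run, maintaining (A.11). Begin with the first selected set that contains $K$, followed by an empty word.

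Suppose the record has reached $A_j$ and its last word is empty. Replacing that word by any word of length one gives a short record. So (A.5) applies to every $l\in I\setminus A_j$, and $\mathcal C_0(A_j)$ is empty.

If the next stage admits a nonempty set $D$, run the pursuit on $D\setminus I_0$ and use its current word as the last word of the record. Each step raises $qL$ by $L$ and $\sqrt V$ by at most $\alpha$. Starting from (A.11), the new record has $qL+V\le C(\mu+L)\le\nu$. It is therefore short, and so it again satisfies (A.11).

The pursuit must stop, because (A.11) bounds $q$. By Lemma 5, appending $D$ and a new empty word then gives a record, with the same $q$ and $V$. By induction, (A.11) holds throughout the run.

**Step 3: conclusions for the restricted run.**

Step 2 contains at most $q+|I_0|\le C\mu/L$ stages that admit a covariate. Together they add at most $|I_0|+\rho V\le C\Lambda\mu/L$ covariates. This proves (b) and the bound on $\hat P$.

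In Step 1, (A.8) places each admitted covariate with zero net effect in $I_0\cup\mathcal C(A,v)$. By (A.3) and (A.7), there are at most $C\Lambda\mu/L$ of these. This proves the bound on $\hat N_0$.

If $\mu=o(L)$, then $I_0$ and all the pursuit words are empty. Step 1 then admits only members of $\mathcal C_0(A)$, and Step 2 admits nothing. This completes (c).

Every set $A$ visited by the run has $|A|\le C\mu$, and $A\cup K$ is $z$-regular for some $z\le C\mu$. To see this, take the empty word in Step 1 or the empty last word in Step 2. Thus

$$
\|P_Ae^A\|^2\le C\mu. \tag{A.12}
$$

For the final set, $e^A=u$. Part (d) follows from

$$
TF_{\tilde u}=u'u-\|P_Au\|^2,\qquad \|P_Au\|^2\ge T\phi\|\tilde\beta-\beta\|^2/2 .
$$

**Step 4: the noise variables.**

The events used so far depend only on $(X,u)$, and their intersection has probability at least $\Pr(\mathcal E)-Ce^{-\mu}\to1$. Condition on a realisation in this intersection. The visited sets, at most $n+1$ in number, are now fixed, and the law of the noise variables is unchanged.

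Fix $l\notin I$ and a visited set $A$. Use Lemma 1, a net of the unit sphere in the range of $P_A$, and (A.12). With probability $1-O(n^{-3})$,

$$
\|x_l\|^2=(1+o(1))T,\qquad \|P_Ax_l\|^2\le C(\mu+L),\qquad |x_l'P_Ae^A|\le C\sqrt{\mu L}.
$$

These bounds hold for all pairs $(l,A)$ with probability $1-O(1/n)$.

There are at most $k+1$ distinct vectors $e^A$ along the run, since $e^A=u$ once $K\subseteq A$. For each of them, let $f=X\beta^A$ and $J=\{t:|f_t|>R^2\|f\|/\sqrt T\}$. Write $e^A=h_1+h_2$, where $h_{2t}=u_t^{(2)}+f_t1\{t\in J\}$. By $\mathcal E$, (A.2) and Lemma 3,

$$
\|h_2\|^2=o(T),\qquad \max_t|h_{1t}|\le CR^2,\qquad \|h_1\|^2=(1+o(1))T\sigma_A^2 .
$$

Apply Lemma 1(ii) to $\pm x_l'h_1$ and Lemma 1(i) to $x_l'h_2$, with $z=(1+\varepsilon)L$. With probability $1-O(n^{-\varepsilon})$, all pairs $(l,A)$ satisfy

$$
|x_l'e^A|\le(1+o(1))\sigma_A\sqrt{2(1+\varepsilon)LT}.
$$

Combining these bounds gives $\sqrt T|r_l(A)|\le(1+\varepsilon)\sqrt{2L}$. By (A.1), no noise variable is significant at any visited set. By induction over the stages, the full run equals the restricted run. This proves (a) and transfers (b)–(d) to the full run. ∎

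### A.4 Proof of Theorem 2

Work on the event constructed in Appendix A.3. Regularity gives $\|M_\emptyset x_i\|=(1+o(1))\sqrt T$ uniformly over $\hat S$. Theorem 1(d) gives $\|\tilde\beta-\beta\|=o(\beta_{\min})$. Hence $B_k=K$.

For $j<k$ we have $B_j\in\mathcal F_0$. By (A.9), an omitted signal is significant given $B_j$, so the pruning rule does not stop before $j=k$.

For each $l\in I\setminus K$, apply Lemma 4(i) with $H=\pm M_Kx_l$ and $z=(1+\varepsilon)L$. Since $\|M_Ky\|^2=(1+o(1))T\sigma^2$, a union bound gives

$$
\max_{l\in I\setminus K}\sqrt T|r_l(K)|\le(1+\varepsilon)\sqrt{2L}
$$

with probability approaching one. By (A.1), the rule stops at $j=k$. ∎

### A.5 Proof of Theorem 3

In (a) and (c), the errors and all underlying innovations are independent standard normal.

**(a)** Let $y_t=x_{1t}+u_t$ and $\varrho=C_1\sqrt{L/T}$. Set

$$
x_{1t}=\frac{g_t+\xi_{1t}}{\sqrt2},\qquad x_{lt}=\varrho g_t+\sqrt{1-\varrho^2}\,\xi_{lt},\quad l=2,\dots,T+1,
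$$

and let the other covariates be independent noise. The matrix $\Sigma$ is a diagonal matrix with entries in $[1/2,1]$ plus a positive semidefinite matrix of rank one and norm $1/2+C_1^2L$. This gives the eigenvalue bounds.

Each pseudo-signal has correlation $\varrho/2$ with $y_t$. By Lemma 1 and a union bound, with probability approaching one all sample correlations with $y_t$ are within $C\sqrt{L/T}$ of their population values. Here $C$ does not depend on $C_1$. For large $C_1$, the first stage therefore admits all $T+1$ members of $I$.

**(b)** Condition on $(X,u)$, and fix $A\subseteq I$ for which the tests are defined. The $t$-ratios of the noise variables are independent. Each is a Student variable multiplied by a factor of at least one.

The function $s\mapsto\Pr(\chi_1^2>c^2s)$ is convex. By Jensen's inequality, each of these tests therefore rejects with probability at least $2\{1-\Phi(c)\}$, where $c$ is the critical value.

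On $\mathcal A_0$, no noise variable passes at stage one. Stage two also takes place, with a conditioning set determined by $(X,u)$, and none passes there. Using the stage with the smaller exponent gives

$$
\Pr(\mathcal A_0)\le(1-pn^{-\delta_0})^{n/2}\le\exp(-pn^{1-\delta_0}/2).
$$

**(c)** Take $G=\lfloor T^{1/4}\rfloor$ disjoint groups $\mathcal G_1,\dots,\mathcal G_G$, each containing $\ell=\lceil C_1\ln T\rceil$ covariates. Give each group one further covariate $x^\dagger_s$, and let $n=|I|=1+G\ell+G$. Let $\bar c_1$ be the first-stage threshold in (A.1). With $\beta_1=T^{-1/4}$ and $\varrho=\bar c_1T^{-1/4}$, set $x_{1t}=\xi_{1t}$, $y_t=\beta_1x_{1t}+u_t$ and

$$
x_{lt}=\varrho x_{1t}+\sqrt{1-\varrho^2}\,\xi_{lt}\quad(l\in\mathcal G_s),\qquad
x_{st}^\dagger=\frac1{\sqrt2}\Big(\ell^{-1/2}\sum_{l\in\mathcal G_s}\xi_{lt}+\xi_{st}^\dagger\Big).
$$

Since $\varrho^2G\ell\to0$, the block triangular map from innovations to covariates has bounded norm and bounded inverse. Also $m\le n=o(\sqrt T)$. The conditions of Theorem 1 therefore hold with $I_0=\emptyset$, $\Lambda=O(1)$ and $\mu=n$.

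All statements below hold with probability approaching one. Put $U_l=\xi_l'u/\|u\|$. These variables are independent standard normal. They and the standard normal variables $x_s^{\dagger\prime}u/\|u\|$ and $\xi_s^{\dagger\prime}u/\|u\|$ are all at most $(1+\varepsilon)\sqrt{2L}$ in absolute value.

All sample first and second moments are within $O(\sqrt{\ln T/T})$ of their expectations. Since $\sqrt T\varrho\beta_1=\bar c_1$, we have, uniformly,

$$
\sqrt T\,r_l(\emptyset)=\bar c_1+U_l+o(1),\qquad \sqrt T\,r_s^\dagger(\emptyset)=x_s^{\dagger\prime}u/\|u\|+o(1).
$$

Thus $A=\hat S_1$ contains the signal and no $x_s^\dagger$. For the group members,

$$
U_l1\{l\notin A\}\le\min(U_l,0)+o(1).
$$

The sum $\sum_{l\in\mathcal G_s}\min(U_l,0)$ has mean $-\ell/\sqrt{2\pi}$ and is $\sqrt\ell$-Lipschitz in the $U_l$. By Gaussian concentration, for large $C_1$ it is at most $-\ell/3$ in every group. Hence $\sum_{l\in\mathcal G_s\setminus A}U_l\le-\ell/4$ for every $s$.

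The population residual of $x_s^\dagger$ on $A$ is

$$
w_s=\frac1{\sqrt2}\Big(\ell^{-1/2}\sum_{l\in\mathcal G_s\setminus A}\xi_l+\xi_s^\dagger\Big).
$$

Lemmas 2 and 3, with $B=I$ and $z=n$, give $|w_s'P_Au|\le Cn=o(\sqrt T)$. Since $x_s^{\dagger\prime}M_Ay=w_s'u-w_s'P_Au$,

$$
\sqrt T|r_s^\dagger(A)|\ge(1-o(1))\frac{\sqrt\ell/4-(1+\varepsilon)\sqrt{2L}}{\sqrt2}.
$$

For large $C_1$ this exceeds the second-stage threshold. All $G$ covariates $x_s^\dagger$ are then admitted at stage two, where their net effects are zero. So $\hat P\ge2$ and $\hat N_0\ge G\ge n/(C\ln n)$. ∎
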